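# An Eigenvalue Test and the Solution Path of the Conic Trust Region Subproblem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the conic trust region subproblem, with linear equality constraints and a Euclidean ball, depends on the radius $\Delta$. Its first order condition contains the nonsymmetric matrix $M=B-gh^T$, formed from the reduced matrix, gradient and horizon vector of the model. For $\|h\|\Delta<1$ we prove that the real parts of the eigenvalues of $M$ characterize the global and local solutions, just as the eigenvalues of the Hessian do for a quadratic model. Hence one threshold for the multiplier serves all these radii. On this range, and further for as long as the model tends to $+\infty$ at the horizon within the ball, the solution can be chosen continuous in $\Delta$ apart from at most one jump. The jump occurs on an open set of models. We find the exact worst-case loss of continuous paths for $\|h\|\Delta<1$. If steps may cross the horizon, the number of jumps can equal the reduced dimension.

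**Key words.** conic model, trust region subproblem, optimality conditions, inertia, solution path.

**AMS subject classification.** 65K05, 90C26, 90C31

## 1. Introduction

A trust region method that rejects a step minimizes the same model again over a smaller ball. It is therefore useful to understand the subproblem for all radii at once. For quadratic models this is classical. Here we do it for the conic models of Davidon [3] and Sorensen [12].

Sun, Yuan and Yuan [13] apply such models to the problem

$$\min\ f(x)\quad\text{s.t.}\quad A^Tx=b, \tag{1.1}$$

where $A\in R^{n\times m}$ has rank $m<n$. In an orthonormal basis of the null space of $A^T$, their trial step $u\in R^d$, $d=n-m$, solves

$$\min\ \psi(u)=\frac{g^Tu}{1-h^Tu}+\frac12\,\frac{u^TBu}{(1-h^Tu)^2}\quad\text{s.t.}\quad \|u\|\le\Delta,\quad 1-h^Tu>0. \tag{1.2}$$

Here $g$ is the reduced gradient, $h$ is the reduced horizon vector and $B$ is the reduced symmetric matrix. The norm is Euclidean, and we assume $g\ne0$ and $h\ne0$. The first order conditions recorded in [13] are

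$$(M+\mu I)u=-g+\mu\Delta^2h,\qquad M=B-gh^T, \tag{1.3}$$

$$\mu\ge0,\qquad \|u\|\le\Delta,\qquad \mu(\Delta-\|u\|)=0. \tag{1.4}$$

For a quadratic model $M=B$, and much more is known. A point satisfying (1.3)-(1.4) is a global solution exactly when $\mu\ge-\lambda_{\min}(B)$ (Gay [6], Moré and Sorensen [9]). Local nonglobal solutions are described by the two smallest eigenvalues (Martínez [8], Wang and Xia [15]). The global solution can be chosen to depend continuously on $\Delta$, which is the picture behind dogleg methods.

The conic subproblem has been treated one radius at a time. Optimality conditions were given by Di and Sun [4] and by Ni [10]. When $\|h\|\Delta<1$, the subproblem reduces to a quadratic one by a change of variables depending on $\Delta$ [13, Lemma 2.1], and the known second order condition is

$$B+\mu(I-\Delta^2hh^T)\succeq0. \tag{1.5}$$

The eigenvalue method of [1] and the results of [2] and [14] on one quadratic constraint can also be applied after a change of variables. They too involve matrices that change with $\Delta$.

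The matrix $M$ does not change with $\Delta$. We ask whether its spectrum says anything about (1.2), and what the solution does as $\Delta$ varies. To our knowledge neither question has been considered. The matrix looks unpromising: it is not the Hessian of $\psi$, its eigenvalues can be complex, and they can all be negative when $B$ is positive definite.

In Section 2 we show that for $\|h\|\Delta<1$ the classical global and local characterizations nevertheless hold, with the real parts of the eigenvalues of $M$ in place of the eigenvalues of $B$. In Section 3 we show that the solution need jump at most once, on a range of radii that contains $\|h\|\Delta<1$. Section 4 shows that these results are sharp. All results concern the subproblem, and we make no claim about the convergence rate of the outer iteration.

## 2. Motivation and Description of the Eigenvalue Test

Write $\gamma(x)=1-h^Tx$, and call the hyperplane $\gamma(x)=0$ the *horizon*. A *Kuhn-Tucker pair* is a solution $(u,\mu)$ of (1.3)-(1.4) with $\gamma(u)\neq0$. Following Dinkelbach [5], we clear the denominator and define

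$$q_t(x)=2\gamma(x)g^Tx+x^TBx-2t\gamma(x)^2. \tag{2.1}$$

This quadratic equals $2\gamma(x)^2(\psi(x)-t)$ off the horizon and $x^TBx$ on it. Put

$$\Lambda(x)=q_t(x)+\mu(\|x\|^2-\Delta^2),\qquad H=\tfrac12\nabla^2\Lambda=B-gh^T-hg^T-2thh^T+\mu I. \tag{2.2}$$

Whenever $\Lambda$ and $H$ are attached to a pair $(u,\mu)$, we take $t=\psi(u)$. The factorization (2.4) below is the basis of the paper. The last assertion of the lemma is a form of the known condition (1.5), and is proved for completeness.

**Lemma 2.1** *Every local minimizer of $\psi$ on $\{\|x\|\le\Delta,\ \gamma(x)\ne0\}$ belongs to a Kuhn-Tucker pair. Every Kuhn-Tucker pair satisfies $\gamma(u)^2\nabla\psi(u)+\mu u=0$ and*

$$\Lambda(x)=(x-u)^TH(x-u)\quad\text{for all }x, \tag{2.3}$$

$$M+\mu I=(I-hu^T)H. \tag{2.4}$$

*For such a pair the following are equivalent:*

*(a) $u$ minimizes $\psi$ on $\{\|x\|\le\Delta,\ \gamma(x)\ne0\}$;*

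*(b) $H\succeq0$;*

*(c) $x^TBx+\mu(\|x\|^2-\Delta^2)\ge0$ for all $x$ on the horizon.*

**Proof.** With $\gamma=\gamma(x)$, differentiation gives

$$\tfrac12\nabla\Lambda(x)=\gamma g+(B+\mu I)x+(2t\gamma-g^Tx)h,$$

$$\tfrac12x^T\nabla\Lambda(x)=\Lambda(x)+\mu\Delta^2+2t\gamma-g^Tx.$$

Since $\gamma g+Bx=Mx+g$, we obtain for all $x$

$$(M+\mu I)x+g-\mu\Delta^2h=\tfrac12(I-hx^T)\nabla\Lambda(x)+\Lambda(x)h. \tag{2.5}$$

Let $(u,\mu)$ satisfy (1.4), with $\gamma(u)\ne0$ and $t=\psi(u)$. Then $\Lambda(u)=0$, and $I-hu^T$ is nonsingular because its determinant is $\gamma(u)$. By (2.5), equation (1.3) is equivalent to $\nabla\Lambda(u)=0$. Moreover

$$\tfrac12\nabla\Lambda(u)=\gamma(u)^2\nabla\psi(u)+\mu u,$$

so this is the usual first order condition with a rescaled multiplier. For a Kuhn-Tucker pair, Taylor's formula now gives (2.3), and differentiating (2.5) at $u$ gives (2.4).

If (b) holds, then (2.3) shows that $q_t\ge0$ on the ball, which gives (a). If (a) holds, then $q_t\ge0$ on the ball by continuity. Thus $(x-u)^TH(x-u)\ge0$ on the sphere $\|x\|=\Delta$. The multiples of these vectors $x-u$ are dense in $R^d$, so (b) follows.

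Finally, (c) says that $\Lambda\ge0$ on the horizon. There the vectors $x-u$ fill a hyperplane that misses the origin, so their multiples are again dense. Hence (c) is equivalent to (b). □

The next lemma is a case of the inertia theory of Ostrowski and Schneider [11]. We include a proof that covers singular $H$. Eigenvalues are counted with algebraic multiplicity.

**Lemma 2.2** *Let $H$ be symmetric and $\|h\|\|u\|<1$. Then $(I-hu^T)H$ has no nonzero eigenvalue on the imaginary axis. The number of its eigenvalues with negative real part equals the number of negative eigenvalues of $H$.*

**Proof.** We may assume $H\neq0$. Write $H=UDU^T$, where $U^TU=I$ and $D$ is diagonal and nonsingular. For $0\le s\le1$ let $N_s=U^T(I-shu^T)U$. The nonzero eigenvalues of $(I-hu^T)H$ are those of $N_1D$.

If $N_sDz=\lambda z$ for a complex vector $z\ne0$, then

$$(\operatorname{Re}\lambda)\,z^*Dz=\operatorname{Re}\,(Dz)^*N_s(Dz)\ge(1-\|h\|\|u\|)\|Dz\|^2>0.$$

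So no eigenvalue of $N_sD$ meets the imaginary axis as $s$ goes from $0$ to $1$. Since $N_0D=D$, the result follows from the continuity of eigenvalues. □

Let $\sigma_1\le\dots\le\sigma_d$ be the real parts of the eigenvalues of $M$, with $\sigma_2=+\infty$ if $d=1$. Define

$$\mu_0=\max\{0,-\sigma_1\},\qquad p(\mu)=(M+\mu I)^{-1}(\mu\Delta^2h-g),\qquad \phi(\mu)=\|p(\mu)\|^2. \tag{2.6}$$

**Theorem 2.3** *Assume that $\|h\|\Delta<1$.*

*(i) A point $u$ is a global solution of (1.2) if and only if it satisfies (1.3)-(1.4) with $\mu\ge-\sigma_1$.*

*(ii) A point $u$ is a local nonglobal solution if and only if $u=p(\mu)$, where*

$$\max\{0,-\sigma_2\}<\mu<-\sigma_1,\qquad \phi(\mu)=\Delta^2,\qquad \phi'(\mu)>0. \tag{2.7}$$

*(iii) The equation $\phi(\mu)=\Delta^2$ has at most one root in $(\mu_0,\infty)$, and $\phi'<0$ at such a root.*

**Proof.** The ball does not meet the horizon. By Lemma 2.1, a Kuhn-Tucker pair gives a global solution exactly when $H\succeq0$. By (2.4) and Lemma 2.2, this holds exactly when $M+\mu I$ has no eigenvalue with negative real part. This proves (i).

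Now suppose that $\mu\geq0$, that $M+\mu I$ is nonsingular, and that $u=p(\mu)$ has norm $\Delta$. Differentiating (1.3) with respect to $\mu$ gives

$$(M+\mu I)p'(\mu)=-(u-\Delta^2h)=-(I-hu^T)u.$$

By (2.4), $p'(\mu)=-H^{-1}u$, and therefore

$$\phi'(\mu)=-2u^TH^{-1}u. \tag{2.8}$$

At a root in $(\mu_0,\infty)$ we have $H\succ0$, so $\phi'<0$. A smooth function on an interval has at most one root if its derivative is negative at every root. This proves (iii).

For (ii), note that $q_t$ has the sign of $\psi-t$ on the ball. Hence $u$ is a local nonglobal minimizer of $\psi$ exactly when it is one of $q_t$, with $t=\psi(u)$. We use the following theorem of Wang and Xia [15], which completes that of Martínez [8]. A point $u$ is a local nonglobal minimizer of a quadratic on a ball centred at the origin if and only if three conditions hold:

- $u$ is a boundary Kuhn-Tucker point with a positive multiplier;
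- the Hessian $2H$ of the Lagrangian is nonsingular and has exactly one negative eigenvalue;
- $u^TH^{-1}u<0$.

By (2.4) and Lemma 2.2, the second condition means $\sigma_1+\mu<0<\sigma_2+\mu$. By (2.8), the third means $\phi'(\mu)>0$. □

In particular, if an eigenvalue of $M$ with smallest real part is not real, then $\sigma_1=\sigma_2$. Every local solution is then global, for every $\Delta<1/\|h\|$. This can happen for indefinite $B$. For example,

$$B=\begin{pmatrix}-1&0\\0&1\end{pmatrix},\quad g=\begin{pmatrix}-1\\1\end{pmatrix},\quad h=\begin{pmatrix}1\\1\end{pmatrix}\quad\text{give}\quad M=\begin{pmatrix}0&1\\-1&0\end{pmatrix}. \tag{2.9}$$

Theorem 2.3 lets us solve the subproblem directly from (1.3), with no change of variables.

**Algorithm 2.4** *(Conic step for $\|h\|\Delta<1$)*

*Step 0. Compute $\mu_0$. This is done once for each model.*

*Step 1. If $\phi(\mu)=\Delta^2$ has a root $\mu>\mu_0$, return $p(\mu)$.*

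*Step 2. Otherwise return any $u$ that satisfies (1.3)-(1.4) with $\mu=\mu_0$.*

The root in Step 1 is unique and $\phi-\Delta^2$ changes sign there, so it can be bracketed. If there is no such root, part (i) forces the multiplier of a global solution to equal $\mu_0$. Thus Step 2 is well defined, and by (i) both steps return a global solution.

## 3. Continuity of the Step

In this section the ball may meet the horizon. Let

$$\bar\Delta=\inf\{\|x\|:\ h^Tx=1,\ x^TBx\le0\}, \tag{3.1}$$

with $\bar\Delta=\infty$ if the set is empty. Clearly $\bar\Delta\ge1/\|h\|$. For $\Delta<\bar\Delta$, the model tends to $+\infty$ at every point of the horizon in the ball. So the solution set $S(\Delta)$ of (1.2) is nonempty and compact. The optimal value $t(\Delta)$ is negative because $g\ne0$.

The solution sets have the following *closedness property*: if $\Delta_k\to\Delta\in(0,\bar\Delta)$ and $u_k\in S(\Delta_k)$, then every accumulation point $u$ of $\{u_k\}$ lies in $S(\Delta)$. Indeed, $\psi(u_k)\le0$ keeps $u$ off the horizon. If $x$ is feasible for $\Delta$ and $0<\theta<1$, then $\theta x$ is feasible for $\Delta_k$ when $k$ is large. Hence $\psi(u)\le\psi(\theta x)$, and we let $\theta\to1$.

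A *solution path* is a choice of $u(\Delta)\in S(\Delta)$ for $0<\Delta<\bar\Delta$. Let $\beta$ be the smallest eigenvalue of $B$, and set

$$V=\{v:\ Bv=\beta v,\ g^Tv=h^Tv=0\}.$$

We first describe the radii at which the solution is not unique.

**Lemma 3.1** *Let $\beta<0$ and $\Delta<\bar\Delta$. Then every point of $S(\Delta)$ has norm $\Delta$. If $u$ and $u+v$ are distinct points of $S(\Delta)$, they have the same multiplier $\mu$, and*

$$\mu>0,\qquad H\succeq0,\qquad Hv=0. \tag{3.2}$$

*If $h^Tv=0$, then $v\in V$. If $h^Tv\ne0$, then the line through the two points meets the horizon at a point $y$ with*

$$\|y\|>\Delta,\qquad y^TBy+\mu(\|y\|^2-\Delta^2)=0. \tag{3.3}$$

**Proof.** The map $w=u/\gamma(u)$ is a local diffeomorphism, and it turns $\psi$ into $g^Tw+\frac12w^TBw$. Since $\beta<0$, there is no interior local minimizer.

Let $\mu,H$ belong to $u$, and let $\mu',H'$ belong to $u+v$. Applying (2.3) for each point at the other gives $v^THv=v^TH'v=0$. As $H-H'=(\mu-\mu')I$, we get $\mu=\mu'$. Subtracting the two equations (1.3) gives $(M+\mu I)v=0$, so $Hv=0$ by (2.4).

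On the sphere near $u$ we have $\Lambda=q_t\ge0$. By (2.3), $H$ is positive semidefinite on the tangent space $u^\perp$. Its null vector $v$ is not in that space, because $u^Tv=-\|v\|^2/2$. Hence $H\succeq0$. Lemma 2.1(c) then gives $B+\mu I\succeq0$, so $\mu\ge-\beta>0$.

If $h^Tv=0$, then $(B+\mu I)v=(M+\mu I)v=0$, and so $\mu=-\beta$. Also $0=Hv=-(g^Tv)h$. Thus $v\in V$.

If $h^Tv\ne0$, then $y$ lies outside the chord from $u$ to $u+v$, since $\gamma>0$ on that chord. Therefore $\|y\|>\Delta$. The equation in (3.3) is $\Lambda(y)=0$, which follows from (2.3) and $Hv=0$. □

Call $\Delta\in(0,\bar\Delta)$ a *jump radius* if $\beta<0$ and $h^Tu$ is not constant on $S(\Delta)$. The next theorem justifies the name. It needs no genericity assumption.

**Theorem 3.2** *There is at most one jump radius $\Delta_*$ in $(0,\bar\Delta)$, and there is a solution path that is continuous at every other radius. If $\Delta_*$ exists, then every solution path jumps there towards the horizon:*

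$$\lim_{\Delta\uparrow\Delta_*}h^Tu(\Delta)=\min_{u\in S(\Delta_*)}h^Tu\ <\ \max_{u\in S(\Delta_*)}h^Tu=\lim_{\Delta\downarrow\Delta_*}h^Tu(\Delta). \tag{3.4}$$

**Proof.** First let $\beta\ge0$. The function $\gamma(\psi-t)=g^Tu+u^TBu/(2\gamma)-t\gamma$ is convex on $\{\gamma>0\}$, so $S(\Delta)$ is convex. It is therefore a single point, unless it contains an interior point of the ball. Such a point minimizes $\psi$ on all of $\{\gamma>0\}$, as one sees in the variable $w$. We follow the unique solution until it first becomes an unconstrained minimizer, if it ever does, and keep it fixed afterwards. This path is continuous by the closedness property.

Now let $\beta<0$, and suppose that $\Delta_1<\Delta_2$ are both jump radii. Let $t_i,\mu_i,H_i,v_i,y_i$ be the corresponding objects of Lemma 3.1, with $h^Tv_i\ne0$. All solutions lie on the boundary, so $t_1>t_2$. From $H_1\succeq0$, $H_2v_2=0$ and (2.2),

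$$0\le v_2^T(H_1-H_2)v_2=(\mu_1-\mu_2)\|v_2\|^2-2(t_1-t_2)(h^Tv_2)^2. \tag{3.5}$$

Hence $\mu_1>\mu_2$. On the other hand, Lemma 2.1(c) at $\Delta_2$ and (3.3) at $\Delta_1$ give

$$\mu_2(\|y_1\|^2-\Delta_2^2)\ \ge\ -y_1^TBy_1=\mu_1(\|y_1\|^2-\Delta_1^2)>0. \tag{3.6}$$

Hence $\mu_2>\mu_1$. This contradiction shows that there is at most one jump radius.

At any other radius, two solutions differ by an element of $V$. So the component $\bar u(\Delta)$ of a solution orthogonal to $V$ is unique, and it is continuous there by the closedness property. For $v\in V$, the value $\psi(\bar u+v)$ depends on $v$ only through $\|v\|$. Fix a unit vector $e\in V$, or take $e=0$ if $V=\{0\}$. Then

$$u(\Delta)=\bar u(\Delta)+\big(\Delta^2-\|\bar u(\Delta)\|^2\big)^{1/2}e,$$

completed by any solution at $\Delta_*$, is the required path.

It remains to prove (3.4). Let $\mu>0$ be the multiplier at $\Delta_*$, let $u\in S(\Delta_*)$, and put $\delta=\Delta^2-\Delta_*^2$. Apply (2.3) for the pair $(u,\mu)$, first at $x=u(\Delta)$ and then at $x=(\Delta/\Delta_*)u$. As $\delta\to0$ this gives

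$$-\frac{\mu\delta}{2\gamma(u(\Delta))^2}\ \le\ t(\Delta)-t(\Delta_*)\ \le\ -\frac{\mu\delta}{2\gamma(u)^2}+O(\delta^2).$$

Divide by $\delta$ and use the closedness property. Every accumulation point of $u(\Delta)$ as $\Delta\downarrow\Delta_*$ minimizes $\gamma$ on $S(\Delta_*)$, and every accumulation point as $\Delta\uparrow\Delta_*$ maximizes it. □

When the ball avoids the horizon, the matrix $M$ tells us whether the jump occurs, and where.

**Theorem 3.3** *A radius $\Delta<1/\|h\|$ is the jump radius if and only if $\sigma_1<0$, the matrix $M-\sigma_1I$ has a real null vector $v$ with $h^Tv\ne0$, and the system*

$$(M-\sigma_1I)u=-g-\sigma_1\Delta^2h \tag{3.7}$$

*has a solution with $\|u\|<\Delta$. In that case there is a vector $y$ with $M^Ty=\sigma_1y$ and $h^Ty=1$, and for any such vector*

$$\Delta_*^2=\frac{g^Ty}{|\sigma_1|}. \tag{3.8}$$

**Proof.** At a jump radius, (3.2) and (2.4) show that $-\mu<0$ is an eigenvalue of $M$ with eigenvector $v$. Theorem 2.3(i) gives $-\mu\le\sigma_1$, so $-\mu=\sigma_1$. The midpoint of the two solutions satisfies (3.7) and lies inside the ball. The point $y$ of (3.3) satisfies

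$$y^T(M+\mu I)=y^T(I-hu^T)H=(y-u)^TH=0.$$

Multiplying (3.7) by $y^T$, for any $y$ as in the statement, gives (3.8).

Conversely, the line with direction $v$ through an interior solution of (3.7) meets the sphere at two points with different values of $h^Tu$. Both are global solutions by Theorem 2.3(i). The function $\Lambda$ vanishes on this line, which meets the horizon at a point $y$ outside the ball. Thus $y^TBy=\sigma_1(\|y\|^2-\Delta^2)<0$, and $\beta<0$. □

The second choice of horizon vector in [13] has the form $h=\alpha g$, so that $M$ is symmetric. At a jump below $1/\|h\|$, multiplying (3.7) by $v^T$ shows that $\Delta_*^2=1/(\alpha|\sigma_1|)$ and that the right side of (3.7) is zero. By (3.4), the jump then reverses the step exactly, from $u$ to $-u$.

For a quadratic model the multiplier never increases with the radius. For a conic model it can turn, but only once.

**Corollary 3.4** *On $0<\Delta<1/\|h\|$ the multiplier $\mu(\Delta)$ of the global solutions is well defined and continuous. It is nonincreasing up to some radius, possibly the end of the interval, and nondecreasing afterwards.*

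**Proof.** Let $(u,\mu)$ be a globally optimal pair and let $u'\in S(\Delta)$. Then $\Lambda(u')\le0$, while $\Lambda\ge0$ everywhere. Hence $\Lambda(u')=0$ and $\nabla\Lambda(u')=0$, so $u'$ has the same multiplier. By Lemma 2.1,

$$\mu=\gamma(u)^2\|\nabla\psi(u)\|/\|u\|.$$

With the closedness property, this shows that $\mu(\Delta)$ is continuous and tends to $\infty$ as $\Delta\to0$. Also $\mu(\Delta)\ge\mu_0$ by Theorem 2.3(i).

For fixed $\mu>\mu_0$, the equation $\phi(\mu)=\Delta^2$ is quadratic in $\Delta^2$ with positive leading coefficient. So each value above $\mu_0$ is taken at most twice. If $\Delta_1<\Delta_2<\Delta_3$ and $\mu(\Delta_2)>\max\{\mu(\Delta_1),\mu(\Delta_3)\}$, some such value would be taken in each of $(0,\Delta_1)$, $(\Delta_1,\Delta_2)$ and $(\Delta_2,\Delta_3)$. This is impossible, and the assertion follows. □

In example (2.9), $\mu(\Delta)^2=(2-\Delta^2)/(\Delta^2(1-2\Delta^2))$, which tends to $\infty$ at both ends of the interval.

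## 4. Sharpness of the Results

The hard case of a quadratic subproblem disappears under a generic perturbation of $g$. The conic jump is stable. When $B$ has negative curvature and the gradient is small, as near a saddle point, it typically occurs for half of the gradient directions.

**Theorem 4.1** *Let $\beta<0$ be a simple eigenvalue of $B$, with a unit eigenvector $e$ such that $e^Th>0$. Let $g=\epsilon\bar g$, where $e^T\bar g\ne0$ and $\epsilon>0$ is sufficiently small. If $e^T\bar g<0$, there is no jump radius below $1/\|h\|$. If $e^T\bar g>0$, there is one, and*

$$\Delta_*^2=(1+o(1))\,\frac{\epsilon\,e^T\bar g}{|\beta|\,e^Th}\qquad(\epsilon\to0). \tag{4.1}$$

*This jump persists under all sufficiently small perturbations of $(B,g,h)$. For $\Delta$ slightly above $\Delta_*$, every solution is an ascent direction, that is, $g^Tu>0$.*

**Proof.** As $\epsilon\to0$ we have $M\to B$. So for small $\epsilon$ the leftmost eigenvalue of $M$ is real and simple, and it tends to $\beta$. Its right and left eigenvectors can be chosen so that $v\to e$, $h^Ty=1$ and $y\to e/(e^Th)$.

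System (3.7) is solvable exactly when $\Delta^2=g^Ty/|\sigma_1|$. This is impossible if $e^T\bar g<0$, and otherwise it gives (4.1). In the second case the right side of (3.7) is $O(\epsilon)$. The matrix $M-\sigma_1I$ and its limit both have rank $d-1$, so the least norm solution is $O(\epsilon)$. This is smaller than $\Delta_*$, which has order $\sqrt\epsilon$, and Theorem 3.3 applies. All the quantities used are locally continuous in the data and all the inequalities are strict, so the jump persists.

The two points of $S(\Delta_*)$ are $\Delta_*(\pm e+o(1))$. By (3.4), the solutions for $\Delta\downarrow\Delta_*$ tend to the one with the plus sign, where $g^Tu>0$. □

Dogleg methods, such as the conic one in [7], take their steps along a continuous curve. A step that is continuous in $\Delta$ cannot follow the jump. The next theorem gives the exact worst-case cost of continuity.

**Theorem 4.2** *Let $0<\tau<1$ and $\theta(\tau)=\big(\frac{1-\tau}{1+\tau}\big)^2$. For every model there is a continuous choice of feasible steps $s(\Delta)$ such that*

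$$-\psi(s(\Delta))\ge\theta(\tau)\,(-t(\Delta))\qquad\text{for }0<\Delta\le\tau/\|h\|. \tag{4.2}$$

*In every dimension $d\ge1$, this statement fails for any larger constant.*

**Proof.** Let $w(r)$ be a continuous path of minimizers of $Q(w)=g^Tw+\frac12w^TBw$ on $\|w\|\le r$. Such a path consists of the points $-(B+\mu I)^{-1}g$, continued by a constant once an unconstrained minimizer is reached, or along a fixed eigenvector in the hard case [9]. Put

$$r=\frac{\Delta}{1+\tau},\qquad r'=\frac{\Delta}{1-\tau},\qquad s(\Delta)=\frac{w(r)}{1+h^Tw(r)}.$$

Since $1+h^Tw(r)\ge1/(1+\tau)$, the step $s(\Delta)$ is feasible, and $\psi(s(\Delta))=Q(w(r))$. Every feasible $u$ has $\|u/\gamma(u)\|\le r'$, so $Q(w(r'))\le t(\Delta)$. Also $g^Tw(r')\le0$, since otherwise $-w(r')$ would be better. Therefore

$$Q(w(r))\le Q\Big(\frac r{r'}w(r')\Big)\le\Big(\frac r{r'}\Big)^2Q(w(r'))\le\theta(\tau)\,t(\Delta).$$

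For sharpness, take $B=\operatorname{diag}(-1,1,\dots,1)$, $h=e_1$ and $g=\epsilon e_1$. Then $\psi\ge\epsilon w_1-w_1^2/2$, where $w_1=u_1/(1-u_1)$. A path that attains a positive fraction of the optimal reduction has $\psi<0$ throughout. So its first coordinate never vanishes, and is negative for small $\Delta$. By continuity it is negative at $\Delta=\tau$. There

$$-\psi(s(\tau))\le\epsilon+\frac{\tau^2}{2(1+\tau)^2},\qquad -t(\tau)\ge-\psi(\tau e_1)=\frac{\tau^2}{2(1-\tau)^2}-\frac{\epsilon\tau}{1-\tau}.$$

The quotient of these bounds tends to $\theta(\tau)$ as $\epsilon\to0$. □

Finally we consider the two-sided subproblem

$$\min\ \psi(u)\quad\text{s.t.}\quad\|u\|\le\Delta,\quad 1-h^Tu\ne0, \tag{4.3}$$

with $B$ positive definite. The set $\{\psi\le0\}$ is bounded in the variable $w$, so $|\gamma|=1/|1+h^Tw|$ is bounded away from zero on it. Hence solutions exist and have the closedness property for all radii. They are unchanged by a safeguard $|1-h^Tu|\ge\epsilon_0$, as in [10], if $\epsilon_0$ is small enough. For such $B$, problem (1.2) has no jump at all. Problem (4.3) behaves very differently.

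**Theorem 4.3** *Let $B$ be positive definite. Then the solution of (4.3) is unique and continuous in $\Delta$ except at no more than $d$ radii.*

*Suppose also that $B$ has distinct eigenvalues and that $h$ is orthogonal to no eigenvector. Let $1/\|h\|<\Delta_1<\dots<\Delta_d$ be arbitrary, and put $\Delta_0=0$, $\Delta_{d+1}=\infty$. Then there is a $g$ for which all solutions of (4.3) satisfy*

$$(-1)^j\,(1-h^Tu)>0\qquad\text{when }\Delta_j<\Delta<\Delta_{j+1},\quad j=0,\dots,d. \tag{4.4}$$

*In particular, every choice of solutions jumps at all $d$ prescribed radii.*

**Proof.** For $\mu\ge0$ let

$$a(\mu)=h^T(B+\mu I)^{-1}h,\qquad \pi(\mu)=1-h^T(B+\mu I)^{-1}g.$$

The minimum of $x^T(B+\mu I)x$ on the horizon is $1/a(\mu)$. By Lemma 2.1, a Kuhn-Tucker pair therefore solves (4.3) exactly when

$$\mu\,a(\mu)\,\Delta^2\le1. \tag{4.5}$$

Let $u$ and $u+v$ be distinct solutions. Then $v^THv=\Lambda(u+v)\le0$ and $H\succeq0$, so $Hv=0$ and $(M+\mu I)v=0$. As $B+\mu I\succ0$, we have $h^Tv\ne0$. Thus $\Lambda$ vanishes at a point of the horizon, and (4.5) is an equality. So $\Delta$ is determined by the eigenvalue $-\mu$ of $M$. With the closedness property, this proves the first assertion.

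For the second, note that $\mu a(\mu)$ increases strictly from $0$ to $\|h\|^2$. Define $\mu_1>\dots>\mu_d>0$ by $\mu_ja(\mu_j)\Delta_j^2=1$. In an eigenbasis of $B$, with eigenvalues $\beta_i$, we have $\pi(\mu)=1-\sum_ih_ig_i/(\mu+\beta_i)$. By partial fractions we can choose $g$ so that

$$\pi(\mu)=\prod_{j=1}^d\frac{\mu-\mu_j}{\mu+\beta_j}. \tag{4.6}$$

This is the pole assignment of control theory [16].

Fix $j$, and put $y=(B+\mu_jI)^{-1}h/a(\mu_j)$ and $v=(B+\mu_jI)^{-1}g$. Then $h^Ty=h^Tv=1$. Equation (1.3) can be written as

$$(B+\mu I)u+\gamma(u)g=\mu\Delta^2h. \tag{4.7}$$

Every point $y-sv$ has $\gamma=s$ and satisfies (4.7) with $\mu_j$ and $\Delta_j$. Moreover

$$\mu_j\|y\|^2<y^T(B+\mu_jI)y=\mu_j\Delta_j^2.$$

So this line meets the sphere of radius $\Delta_j$ at two points off the horizon. By (4.5) both are solutions. Let $t_j$ be their value and $H_j$ their matrix, so that $H_j\succeq0$ and $H_jv=0$.

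Now let $(u,\mu)$ be an optimal pair at another radius $\Delta$, with value $t$ and matrix $H$. If $\Delta>\Delta_j$, then (4.5) gives $\mu<\mu_j$. If $\Delta<\Delta_j$, then (2.3) at $\Delta_j$ gives $q_{t_j}(u)\ge\mu_j(\Delta_j^2-\|u\|^2)>0$, so $t>t_j$. Then

$$0\le v^T(H-H_j)v=(\mu-\mu_j)\|v\|^2-2(t-t_j)$$

gives $\mu>\mu_j$. By (4.6), $\pi(\mu)$ thus has the sign $(-1)^j$ for $\Delta_j<\Delta<\Delta_{j+1}$.

Multiplying (4.7) by $h^T(B+\mu I)^{-1}$ and using (4.5), we get

$$\gamma(u)\,\pi(\mu)=1-\mu\,a(\mu)\,\Delta^2\ge0.$$

Since $\gamma(u)\ne0$, this proves (4.4). A choice of solutions that was continuous at $\Delta_j$ would lie on the horizon there, which is impossible. □

The same example shows that the hypothesis of Theorem 2.3 is sharp when $d\ge2$. For $\Delta_2<\Delta<\Delta_3$, the solution of (4.3) has $1-h^Tu>0$, so it also solves (1.2). Its multiplier is below $\mu_2$, so $M+\mu I$ has the two negative eigenvalues $\mu-\mu_1$ and $\mu-\mu_2$. The radius $\Delta_2$ may be taken arbitrarily close to $1/\|h\|$. Hence the constant $1$ in the condition $\|h\|\Delta<1$ cannot be increased.

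## References

[1] S. Adachi, S. Iwata, Y. Nakatsukasa and A. Takeda, Solving the trust-region subproblem by a generalized eigenvalue problem, *SIAM J. Optim.* 27 (2017) 269-291.

[2] W. Ai, M. Zhang and J. Yuan, New results on the local-nonglobal minimizers of the generalized trust-region subproblem, arXiv:2409.01697 (2024).

[3] W.C. Davidon, Conic approximations and collinear scalings for optimizers, *SIAM J. Numer. Anal.* 17 (1980) 268-281.

[4] S. Di and W. Sun, A trust region method for conic model to solve unconstrained optimization, *Optim. Methods Softw.* 6 (1996) 237-263.

[5] W. Dinkelbach, On nonlinear fractional programming, *Management Sci.* 13 (1967) 492-498.

[6] D.M. Gay, Computing optimal locally constrained steps, *SIAM J. Sci. Stat. Comput.* 2 (1981) 186-197.

[7] X. Lu and Q. Ni, A quasi-Newton trust region method with a new conic model for the unconstrained optimization, *Appl. Math. Comput.* 204 (2008) 373-384.

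[8] J.M. Martínez, Local minimizers of quadratic functions on Euclidean balls and spheres, *SIAM J. Optim.* 4 (1994) 159-176.

[9] J.J. Moré and D.C. Sorensen, Computing a trust region step, *SIAM J. Sci. Stat. Comput.* 4 (1983) 553-572.

[10] Q. Ni, Optimality conditions for trust-region subproblems involving a conic model, *SIAM J. Optim.* 15 (2005) 826-837.

[11] A. Ostrowski and H. Schneider, Some theorems on the inertia of general matrices, *J. Math. Anal. Appl.* 4 (1962) 72-84.

[12] D.C. Sorensen, The Q-superlinear convergence of a collinear scaling algorithm for unconstrained optimization, *SIAM J. Numer. Anal.* 17 (1980) 84-114.

[13] W. Sun, J. Yuan and Y. Yuan, Trust region method of conic model for linearly constrained optimization, Report ICM-96-003 (1996).

[14] J. Wang, M. Song and Y. Xia, On local minimizers of generalized trust-region subproblem, arXiv:2108.13729 (2021).

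[15] J. Wang and Y. Xia, Closing the gap between necessary and sufficient conditions for local nonglobal minimizer of trust region subproblem, *SIAM J. Optim.* 30 (2020) 1980-1995.

[16] W.M. Wonham, On pole assignment in multi-input controllable linear systems, *IEEE Trans. Automat. Control* 12 (1967) 660-665.
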